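\documentclass[letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\merge}{\textsf{merge}}
\newcommand{\eps}{\varepsilon}

\title{Attaining the exact query complexity of learning graph partitions in few rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Mukherjee showed that exactly $(k-1)n-\binom k2$ membership queries are needed to learn the $k$ components of a hidden $n$-vertex graph.
The known algorithm attaining this number takes $k-1$ rounds of parallel queries, and the known faster algorithms lose at least a constant factor in queries.
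We prove that the exact optimum can be attained in $O(\sqrt{\log n})$ rounds for every $k$, and also in $O(\log k+\log\log n)$ rounds.
This determines the order of the number of rounds for all polylogarithmic $k$.
For chordal algorithms, a class containing both the classical algorithm and ours, we prove a matching lower bound for all $k\le 2^{\sqrt{\log n}}$, so the square root is necessary in this class.
Lastly, we show that the speedup depends on knowing $k$. Without this knowledge, attaining the exact optimum takes more than $\log k$ rounds, and exactly $k$ rounds for chordal algorithms.
\end{abstract}

\section{Introduction}

\subsection{Background and Applications}

Let $G$ be a hidden graph on a known set $V$ of $n$ vertices.
The \emph{membership query} $\alpha(u,v)$ is answered ``yes'' if $u$ and $v$ lie in one component of $G$, and ``no'' otherwise.
The learner has to find the partition of $V$ into components.
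This task appears in crowdsourced clustering and entity resolution, where a worker is asked whether two items are of the same kind.
Two resources matter there.
The number of queries determines the cost, and the number of \emph{rounds}, meaning batches of queries submitted simultaneously, determines the waiting time.

The number of queries is known exactly. Suppose the learner is told that $G$ has at most $k$ components, where $2\le k\le n$, and write
\[
T(n,k)=(k-1)n-\binom k2 .
\]
The algorithm of Reyzin and Srivastava~\cite{RS} compares each vertex with representatives of the components found so far.
Liu and Mukherjee~\cite{LM} proved that its worst case of $T(n,k)$ queries is optimal, and that the optimum rises to $kn-\binom{k+1}2$ when the number $k$ of components is unknown.
The same game had been studied as the Partition problem by Dvo\v r\'ak, Jel\'inek, Kr\'al', Kyn\v cl and Saks~\cite{DJKKS}.
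DePavia, Medrano Mart\'in del Campo and Tani~\cite{DMT} observed that the algorithm of~\cite{RS} can be run in $k-1$ rounds, or in $k$ rounds when $k$ is unknown, by removing one component per round.

Far fewer rounds suffice if constant factors are ignored.
Following work of Devanny, Goodrich and Jetviroj~\cite{DGJ}, Black, Mazumdar and Saha~\cite{BMS} gave a deterministic $r$-round algorithm with at most $8nk(n/k)^{1/(2^r-1)}$ queries.
They also proved that for $r\le k-2$, every deterministic $r$-round algorithm makes
\begin{equation}\label{eq:BMS}
\Omega\Bigl(\tfrac1r\, nk\,(n/k)^{1/(2^r-1)}\Bigr)
\end{equation}
queries.
Thus $O(nk)$ queries are possible in $O(\log\log n)$ rounds.
Chakrabarty, Dudeja and Saulpic~\cite{CDS} showed that three randomized rounds suffice with $O(nk\log n)$ queries.
For unknown $k$, they proved that $\Theta(\log n/\log\log n)$ deterministic rounds are necessary and sufficient to come within polylogarithmic factors of $nk$.

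All of these faster algorithms are allowed more queries than the optimum. We ask whether this is necessary:
\begin{center}
\emph{How many rounds does it take to learn the components with at most $T(n,k)$ queries?}
\end{center}
To our knowledge, no bound better than $k-1$ was known.
The difficulty is that one query of a batch may be made redundant by the answers to the others, and the budget $T(n,k)$ has no room for this.

\subsection{Our Results}

All algorithms below are deterministic, and logarithms have base $2$.
An algorithm for graphs with at most $k$ components is \emph{query-optimal} if it never makes more than $T(n,k)$ queries.

\subsubsection{Query-optimal algorithms}

Our main theorem shows that a sublogarithmic number of rounds always suffices.

\begin{thm}\label{thm:main}
For all $n\ge k\ge2$, there is a query-optimal algorithm that uses
\[
O\Bigl(\min\bigl\{\log k+\log\log n,\ \sqrt{\log n}\bigr\}\Bigr)
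\]
rounds.
\end{thm}

\begin{rmk}
By \eqref{eq:BMS}, any algorithm with $O(nk)$ queries needs $\Omega(\min\{k,\log\log(n/k)\})$ rounds.
So for $k\le(\log n)^{O(1)}$, the least number of rounds of a query-optimal algorithm is $\Theta(\min\{k,\log\log n\})$.
For $k=n^{\Omega(1)}$, Theorem~\ref{thm:main} replaces a polynomial number of rounds by $O(\sqrt{\log n})$.
\end{rmk}

The same method trades extra queries for rounds.

\begin{thm}\label{thm:approx}
For all $n\ge k\ge 2$ and $0<\delta\le\frac12$, the components can be learned with at most $(1+\delta)T(n,k)$ queries in $O(\sqrt{\log(1/\delta)}+\log\log n)$ rounds.
\end{thm}

In particular, $O(\log\log n)$ rounds suffice for $(1+o(1))T(n,k)$ queries, for every $k$.

\subsubsection{Chordal algorithms}

The square root in Theorem~\ref{thm:main} cannot be avoided in a natural class of algorithms.
Recall that a graph is \emph{chordal} if it has no induced cycle of length at least four.

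\begin{defn}
The \emph{aggregated graph} of a run is obtained from $V$ by identifying the pairs answered ``yes'' and joining the pairs answered ``no'' by an edge. Parallel edges are counted once.
An algorithm is \emph{chordal} if, on every input, its aggregated graph is chordal after every round.
\end{defn}

For one query per round, this notion is due to Lutz, de Panafieu, Scott and Stein~\cite{LPSS}, who used it to characterize the algorithms that are optimal on average for a uniformly random partition.
The $(k-1)$-round algorithm is chordal, and so is the algorithm of Theorem~\ref{thm:main} (see Appendix~\ref{app}).

\begin{thm}\label{thm:chordal}
If $R\ge1$, $k>(R+1)2^R$ and $n\ge k^{8R}$, then every chordal query-optimal algorithm uses more than $R$ rounds on some input.
\end{thm}

\begin{rmk}
Together with \eqref{eq:BMS}, this shows that for $k\le 2^{\sqrt{\log n}}$ the best chordal query-optimal algorithm uses $\Theta(\min\{k,\ \log k+\log\log n\})$ rounds.
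Hence the maximum over all $k$ is $\Theta(\sqrt{\log n})$.
We do not know whether Theorem~\ref{thm:chordal} holds without chordality.
\end{rmk}

\subsubsection{Unknown number of components}

By \cite{LM}, knowing $k$ saves only $n-k$ queries. Its effect on the number of rounds is much larger.

\begin{thm}\label{thm:unknown}
Let $\mathcal A$ be an algorithm that is not told the number of components and, for every $j$, makes at most $jn-\binom{j+1}2$ queries on graphs with $j$ components.
Then for every $k<n$, it uses more than $\log k$ rounds on some graph with $k$ components.
If $\mathcal A$ is chordal, it uses at least $k$ rounds on some such graph.
\end{thm}

The second bound is attained by the $k$-round algorithm of \cite{RS,DMT}.

We prove Theorems~\ref{thm:main} and~\ref{thm:approx} in Section~\ref{sec:upper}, and Theorems~\ref{thm:chordal} and~\ref{thm:unknown} in Section~\ref{sec:lower}.
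Section~\ref{sec:conclusion} lists open problems.

\section{Learning graph partitions in few rounds}\label{sec:upper}

A set of vertices is \emph{rainbow} if no two of them lie in the same component.
Our algorithm cuts $V$ into blocks, reduces each block to a rainbow set of representatives, and merges these sets.
A merge can be done in $O(h)$ rounds if it may exceed its budget by a fraction $2^{-h}$.
We arrange the blocks in phases so that the queries saved on one block pay the excess for about $2^h$ blocks of the next phase.
Then about $(\log n)/h$ phases suffice.
Since all merges can be postponed and run together, the total is $O((\log n)/h+h)$ rounds, followed by a short final step.

\subsection{Preliminaries}

\subsubsection{Merging two rainbow sets}

Let $A$ and $B$ be disjoint rainbow sets.
A \emph{match} is a pair in $A\times B$ whose vertices share a component. The matches are pairwise disjoint.
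The following procedure finds them all, given an integer $r\ge0$ such that there are at least $r$ matches.
It depends on a fixed real cutoff $\tau\ge0$.

\begin{algo}[$\merge(A,B,r)$]\label{algo:merge}
If $r\le\tau$, query all of $A\times B$.

If $r=1>\tau$, fix $x\in A$ and query $(A\setminus\{x\})\times B$.
If this finds a match, query $x$ against the unmatched vertices of $B$. If not, query $x$ against all but one vertex of $B$.

In all other cases, let $p=\lceil r/2\rceil$ and $q=\lfloor r/2\rfloor$. Split $A=A_1\sqcup A_2$ and $B=B_1\sqcup B_2$ with $|A_2|=p$ and $|B_2|=q$.
\begin{enumerate}
\item Query $A_1\times B_1$. Let $j$ be the number of matches found, and let $A_1',B_1'$ be the unmatched parts of $A_1,B_1$.
\item Run $\merge(A_1',B_2,\max\{q-j,0\})$ and $\merge(A_2,B_1',\max\{p-j,0\})$ in parallel. Let $A_2',B_2'$ be the parts of $A_2,B_2$ that are still unmatched.
\item Query $A_2'\times B_2'$, except that if $|A_2'|=|B_2'|=j\ge1$, skip the queries of one vertex of $A_2'$.
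\end{enumerate}
\end{algo}

\begin{prop}\label{prop:merge}
Algorithm~\ref{algo:merge} determines all matches with at most $|A||B|-\binom{r+1}2+\tau r$ queries.
\end{prop}

\begin{proof}
Write $a=|A|$ and $b=|B|$, and use induction on $r$.
If $r\le\tau$, then $\binom{r+1}2\le r^2\le\tau r$.
If $r=1>\tau$, at most $ab-1$ queries are made. When the first round finds no match, $x$ must have a partner, so its last candidate need not be queried.

Consider the remaining case.
At least $r-p=q$ matches avoid $A_2$, so at least $q-j$ lie in $A_1'\times B_2$.
Likewise, at least $p-j$ lie in $A_2\times B_1'$, so both recursive calls are valid.
If $|A_2'|=|B_2'|=j$, then exactly $j+(q-j)+(p-j)=r-j$ matches were found before Step 3.
Hence $A_2'$ and $B_2'$ are perfectly matched, and the partner of the skipped vertex is found by elimination.
This proves correctness.

Let $s=\min\{j,p\}$ and $t=\min\{j,q\}$, so that $|A_2'|\le s$ and $|B_2'|\le t$.
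If Step 3 makes $z$ queries, the total is at most
\[
(a-p)(b-q)+(a-p-j)q-\binom{q-t+1}2+p(b-q-j)-\binom{p-s+1}2+\tau r+z .
\]
We have $\binom{q-t+1}2=\binom{q+1}2-tq+\binom t2$, the same identity for $p$ and $s$, and $\binom{r+1}2=\binom{p+1}2+\binom{q+1}2+pq$.
So the total is at most $ab-\binom{r+1}2+\tau r+z-\sigma$, where
\[
\sigma=(j-s)p+(j-t)q+\binom s2+\binom t2 .
\]
If $j\le q$, then $s=t=j$, and the rule in Step 3 gives $z\le j(j-1)=\sigma$.
If $j>q$, then $t=q\le s$ and
\[
\sigma\ge t+\binom t2+\binom s2=st+\binom{s-t}2\ge z. \qedhere
\]
\end{proof}

For $|A|=|B|=r$ and $\tau=0$, this solves the classical search for a hidden perfect matching (see \cite{Aigner}) with $\binom r2$ queries in $O(\log r)$ rounds.

We restate the bound using the function
\[
\psi_\kappa(a)=(\kappa-1)a-\binom a2=\binom\kappa2-\binom{\kappa-a}2 ,
\]
which is nonnegative and nondecreasing on $\{0,\dots,\kappa\}$.

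\begin{prop}\label{prop:potential}
Let $\kappa\ge2$ and $0<\eps\le\frac12$. Suppose that $A\cup B$ is known to meet at most $\kappa$ components, and that it meets exactly $|A|+\ell$.
Then all matches can be found in $O(\log\min\{\kappa,1/\eps\})$ rounds with at most
\[
\psi_\kappa(|A|)+\psi_\kappa(|B|)-\psi_\kappa(|A|+\ell)+\eps\kappa^2
\]
queries. We call the term $\eps\kappa^2\le4\eps\binom\kappa2$ the \emph{overhead}.
\end{prop}

\begin{proof}
With $a=|A|$ and $b=|B|$, run Algorithm~\ref{algo:merge} with $r=\max\{a+b-\kappa,0\}\le\kappa$ and $\tau=\eps\kappa$.
Each level of recursion takes two rounds and replaces $r$ by at most $\lceil r/2\rceil$. The recursion ends once $r\le\max\{\tau,1\}$, which gives the bound on rounds.

We have the polynomial identities $ab=\psi_\kappa(a)+\psi_\kappa(b)-\psi_\kappa(a+b)$ and $\psi_\kappa(\kappa+r)=\psi_\kappa(\kappa)-\binom{r+1}2$. Therefore
\[
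ab-\binom{r+1}2=\psi_\kappa(a)+\psi_\kappa(b)-\psi_\kappa(\min\{a+b,\kappa\}).
\]
Since $a+\ell\le\min\{a+b,\kappa\}$, the query bound follows from Proposition~\ref{prop:merge}.
\end{proof}

\subsubsection{Merging many rainbow sets}

The next step merges groups of rapidly growing size. The idea goes back to Valiant~\cite{Valiant} and was applied to partitions in \cite{DGJ,BMS}. We include the proof to fix the constant.

\begin{prop}\label{prop:compound}
Given $N\le n$ disjoint rainbow sets whose union meets at most $d$ components, the partition of the union can be learned with at most $8Nd^2$ queries in $O(\log\log n)$ rounds.
\end{prop}

\begin{proof}
In round $s=0,1,\dots$, divide the current sets into groups of $2^{2^s+1}$, with at most one smaller group.
Query all pairs from different sets of a group, and replace each group by one rainbow set of representatives.
Before round $s$ there are $\lceil N/2^{2^s+s-1}\rceil$ sets, and we stop when this number is $1$.
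Until then it is at most $N/2^{2^s+s-2}$, so round $s$ makes at most $2^{2-s}Nd^2$ queries. Summing over $s$ gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an integer $\Lambda\ge2$. Put $\eps=1/(16\Lambda)$, $L_1=1$, and $L_i=\Lambda^{i-2}$ for $i\ge2$.
All merges of two sets below use Proposition~\ref{prop:potential} with this $\eps$.

\begin{algo}\label{algo:main}
Start with the pool $P=V$ and $k_1=k$.
\begin{itemize}
\item \textbf{Stage 1.} Run the following phases for $i=1,2,\dots$.
\begin{enumerate}
\item Remove $L_i$ blocks of $k_i-1$ vertices each from $P$. Call blocks of this size \emph{full}. If $P$ is too small, cut all of it into blocks, at most one of which is not full.
\item Query all pairs inside each of these blocks, and reduce each block to a rainbow set of representatives. \emph{Choose} a block whose set is largest, call this set $A_i$, and put $k_{i+1}=k_i-|A_i|\ge1$.
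\item Query $A_i\times P$, and delete from $P$ the vertices that receive a ``yes''.
\end{enumerate}
Stop after the first phase $m$ for which $P=\emptyset$ or $k_{m+1}=1$. Put $d=k_{m+1}$ and $A=A_1\cup\dots\cup A_m$.

\item \textbf{Stage 2.} For all $i$ and all unchosen blocks of phase $i$ in parallel, merge $A_i\cup\dots\cup A_m$ with the set $B$ of representatives of the block, taking $\kappa=k_i$.
Let $B'\subseteq B$ represent the components that meet $B$ but not $A$.

\item \textbf{Stage 3.} If $d=1$, put $P$ and all the sets $B'$ into one component.
Otherwise, perform seven levels of pairwise merging on the sets $B'$ with $\kappa=d$, replacing each merged pair by one rainbow set of representatives.
If more than one set remains, finish with Proposition~\ref{prop:compound}.
\end{itemize}
\end{algo}

We check correctness, the number of queries and the number of rounds in turn.

\medskip\noindent\textbf{Part 1. Correctness.}
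At the start of phase $i$, the pool avoids the $k-k_i$ components represented by $A_1\cup\dots\cup A_{i-1}$, so it meets at most $k_i$ components.
Hence $A$ is rainbow, and the merges of Stage 2 are valid.
The final pool and the sets $B'$ avoid the $k-d$ components represented by $A$, so together they meet at most $d$ components.
If $d\ge2$, the final pool is empty. Thus Stage 3 completes the partition.

\medskip\noindent\textbf{Part 2. Queries.}
Give every vertex $k-1$ tokens, and let each query cost one token.
We show that all queries can be paid for while $\binom k2$ tokens stay unspent.
Write $c_i=\binom{k_i}2$.

Each query in $A_i\times P$ is paid by its pool vertex. So a vertex in the pool at the start of phase $i$ holds $k_i-1\ge|A_i|$ tokens.
A block of $b$ vertices in phase $i$ pays for its internal queries and is left with $\psi_{k_i}(b)$ tokens. For a full block this equals $c_i$.

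The single block of phase $1$ is full, and we set its $\binom k2$ tokens aside for good.
Every later chosen block gives all its tokens to a \emph{reserve}.
An unchosen block with representatives $B$ keeps $\psi_{k_i}(|B|)$ tokens and gives the rest to the reserve.
If this block is full, it gives $\binom{k_i-|B|}2\ge c_{i+1}$ tokens, because $|B|\le|A_i|$.
Thus, if phase $i$ has $F_i$ full blocks, the reserve receives at least
\[
S=\sum_{i=2}^m F_i\,c_{i+1}
\]
tokens.

In Stage 2 we have $|A_i\cup\dots\cup A_m|=k_i-d$ and
\[
\psi_{k_i}(k_i-d+\ell)-\psi_{k_i}(k_i-d)=\psi_d(\ell).
\]
By Proposition~\ref{prop:potential}, each unchosen block can therefore pay for its merge, apart from the overhead, and still hold $\psi_d(|B'|)$ tokens.
By the same proposition, these tokens pay for the seven levels of Stage 3, again apart from the overhead.
Three expenses are left for the reserve.
Let $M$ be the number of unchosen blocks. Each phase has one chosen block and at most one block that is not full, so $M\le\sum_{i\ge2}F_i$ and hence $M\binom d2\le S$.
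\begin{itemize}
\item \emph{Overhead in Stage 2.} Unchosen blocks occur only in phases $i\ge3$. Such a phase has at most $\Lambda F_{i-1}$ blocks, each with overhead at most $c_i/(4\Lambda)$. The total is at most $S/4$.
\item \emph{Overhead in Stage 3.} There are at most $M$ pairwise merges, each with overhead at most $\frac18\binom d2$. The total is at most $S/8$.
\item \emph{The final step.} If it is needed, it starts with $\lceil M/128\rceil\le M/64$ sets. It costs at most $Md^2/8\le\frac12M\binom d2\le S/2$.
\end{itemize}
The reserve covers all three, so Algorithm~\ref{algo:main} is query-optimal.

\medskip\noindent\textbf{Part 3. Rounds.}
A phase takes two rounds. Every phase $i<m$ has $L_i\le n$, so $m\le3+\log n/\log\Lambda$.
The number of rounds is therefore
\[
O\Bigl(\frac{\log n}{\log\Lambda}+\log\min\{k,\Lambda\}+\log\log n\Bigr).
\]
The choices $\Lambda=n$ and $\Lambda=2^{\lceil\sqrt{\log n}\rceil}$ give the two bounds of the theorem. \hfill$\Box$

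\subsection{Proof of Theorem~\ref{thm:approx}}

We change Algorithm~\ref{algo:main} in two ways.
First, we take $L_i=\lceil\delta n/k\rceil\Lambda^{i-2}$ for $i\ge2$.
Second, if $k_i\le\delta k$ in a phase $i\ge2$, we cut the entire pool into blocks, which makes this phase the last.

The accounting above still covers everything except the Stage 2 overhead of phase $2$ and of this special phase.
Unless it is itself special, phase $2$ has at most $\delta n/k$ unchosen blocks, so its overhead is at most $\eps\delta nk$.
The special phase has at most $n/(k_i-1)$ unchosen blocks, so its overhead is at most $2\eps nk_i\le2\eps\delta nk$.
Since $\eps\le1/32$ and $T(n,k)\ge nk/4$, the extra cost is at most $\delta T(n,k)$.

If $2\le i<m$, then $k_i-1\ge k_i/2>\delta k/2$ and $L_i(k_i-1)\le n$. Hence $\Lambda^{i-2}\le2/\delta^2$.
The number of rounds is thus $O(\log(1/\delta)/\log\Lambda+\log\Lambda+\log\log n)$, and we take $\Lambda=2^{\lceil\sqrt{\log(1/\delta)}\rceil}$. \hfill$\Box$

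\section{Lower bounds on the number of rounds}\label{sec:lower}

In this section we identify a coloring of $V$ with a hidden graph whose components are the color classes. We write $e(J)$ for the number of edges of a graph $J$.

\subsection{Preliminaries}

\subsubsection{Uniquely colorable graphs}

A graph is \emph{uniquely $k$-colorable} if it has exactly one partition into at most $k$ independent sets.

\begin{thm}[\cite{Tru,Xu}]\label{thm:unique}
A uniquely $k$-colorable graph on $\nu\ge k$ vertices has exactly $k$ color classes, and any two of them induce a connected subgraph. In particular, it has at least $T(\nu,k)$ edges.
\end{thm}

The edge bound also holds for $\nu<k$, since the graph is then complete and $\binom\nu2-T(\nu,k)=\binom{k-\nu}2$.

A \emph{$(k-1)$-tree} is a graph whose vertices can be ordered so that the first $k$ form a clique, and the earlier neighbors of every other vertex form a clique of size $k-1$.
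We use the following standard facts (see \cite{Diestel}).
A chordal graph has an ordering in which the earlier neighbors of each vertex form a clique, so its chromatic number equals its clique number.
Gluing two chordal graphs along a clique gives a chordal graph.
Every minor of a $(k-1)$-tree has treewidth at most $k-1$, and so is $k$-colorable.

\begin{fact}\label{fact:ktree}
A chordal uniquely $k$-colorable graph is either a $(k-1)$-tree or a complete graph on fewer than $k$ vertices.
\end{fact}

Indeed, in the ordering above the $i$th vertex has at most $\min\{i-1,k-1\}$ earlier neighbors. If there are at least $k$ vertices, Theorem~\ref{thm:unique} forces equality for every $i$.

\subsubsection{The adversary of Liu and Mukherjee}

We need to start the adversary of \cite{LM} in the middle of a run.
Suppose that after some round, $V$ is divided into $\nu$ groups, and $J$ is a $k$-colorable graph on the groups all of whose proper $k$-colorings agree with the answers so far.
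The \emph{greedy adversary} treats the subsequent queries one at a time.
If a query joins two different groups and $J$ remains $k$-colorable with this edge, it adds the edge and answers ``no''. Otherwise it answers ``yes''.

\begin{prop}[\cite{LM}]\label{prop:greedy}
When a correct algorithm stops, $J$ has become uniquely $k$-colorable. Hence the greedy adversary answers ``no'' at least $T(\nu,k)-e(J)$ times, where $e(J)$ refers to the initial graph.
\end{prop}

\begin{proof}
A pair answered ``yes'' is monochromatic in every proper $k$-coloring of the current graph.
So all proper $k$-colorings continue to agree with all answers, and at the end they must induce a single partition. Now apply Theorem~\ref{thm:unique}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chordal}}

Suppose that $\mathcal A$ is chordal and query-optimal and uses at most $R$ rounds. Put $w=2^R$.
We first show that in a run with few ``yes'' answers, the queried pairs form a $w$-colorable graph after a few vertices are deleted.
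We then use this to build an adversary that survives $R$ rounds.

\subsubsection{The structure of a run}

\begin{prop}\label{prop:structure}
Let $U$ be the final aggregated graph of a run of $\mathcal A$, and suppose that it has $n-y$ vertices.
Then $U-Z$ is $w$-colorable for some set $Z$ of at most $k+Rk^5y$ vertices.
\end{prop}

As $\mathcal A$ has stopped, $U$ is uniquely $k$-colorable.
By Fact~\ref{fact:ktree}, we may assume that $U$ is a $(k-1)$-tree, and we fix an ordering as in the definition.
The \emph{label} of an edge of $U$ is the first round in which it was queried. Let $U_t$ be the spanning subgraph of edges with label at most $t$.
If an edge $f$ has label $t$ and its ends have $k-2+x(f)$ common neighbors in $U_t$, we call $f$ \emph{heavy} when $x(f)\ge1$.
The next claim says that answering ``yes'' on heavy edges would have been expensive for $\mathcal A$.

\begin{clm}\label{clm:heavy}
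The sum of $x(f)$ over all heavy edges is at most $Rk(k-1)^2y$.
\end{clm}

\begin{proof}
Write each heavy edge as $uv$, with $u$ earlier than $v$.
Classify it by its label, by the color of $v$ in the $k$-coloring of $U$, and by the position of $u$ among the earlier neighbors of $v$.
There are at most $Rk(k-1)$ classes. Let $F$ be one of them, with label $t$.
The later ends of the edges of $F$ are distinct and form an independent set.

Let $J=U_t/F$ be obtained by contracting the edges of $F$. It is a minor of $U$, so it is $k$-colorable.
The only edges of $U_t$ whose ends are identified are those of $F$, and these have label $t$.
So every proper $k$-coloring of $J$ gives the answers of our run in rounds $1,\dots,t-1$.
On these inputs $\mathcal A$ therefore makes the same queries in round $t$ as in our run, and the answers do not depend on which coloring of $J$ is used.
By the end of round $t$, it has made at least $e(U_t)$ queries.

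For each $uv\in F$, the contraction removes $uv$, and it identifies $vz$ with $uz$ for every common neighbor $z$.
Neither $u$ nor $z$ is a later end of an edge of $F$, so these losses are distinct. Thus
\[
e(U_t)-e(J)\ge\sum_{f\in F}\bigl(k-1+x(f)\bigr).
\]
Now start the greedy adversary from $J$, which has $n-y-|F|$ vertices. The total number of queries is at least
\[
e(U_t)+T(n,k)-(k-1)(y+|F|)-e(J)\ \ge\ T(n,k)-(k-1)y+\sum_{f\in F}x(f).
\]
Query-optimality gives $\sum_{f\in F}x(f)\le(k-1)y$, and we sum over the classes.
\end{proof}

We arrange the $k$-cliques of $U$, called \emph{bags}, in a rooted tree.
The root consists of the first $k$ vertices.
Every other vertex $v$ \emph{introduces} the bag formed by $v$ and its earlier neighbors, whose parent is an earlier bag containing those neighbors.
Adjacent bags differ by exchanging one vertex, and the bags containing any given vertex form a subtree.

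\begin{clm}\label{clm:path}
Let $K_0,\dots,K_m$ be a path of bags with union $X$.
If $|K_m\setminus K_0|\ge w-1$, then for some $t$, an edge of $U[X]$ with label $t$ has at least $k-1$ common neighbors in $U_t[X]$.
\end{clm}

\begin{proof}
Suppose there is no such edge.
Put $\rho(i,j)=|K_i\setminus K_j|$. This is symmetric, and it changes by at most one when $j$ changes by one.
The \emph{depth} of an edge contained in a bag of the path is the maximum of $\rho(i,j)$ over the bags $K_i,K_j$ containing it.
We show by downward induction on $t$ that edges with label $t$ have depth at most $2^{R-t+1}-2$.

Put $D=2^{R-t}-1$. By induction, every edge of depth at least $D$ has label at most $t$. For $t=R$ this is trivial.
Suppose that $uv$ has label $t$ and lies in $K_i\cap K_j$, where $\rho(i,j)>2D$.
Choose $i'$ and $j'$ between $i$ and $j$ with $\rho(i,i')=\rho(j,j')=D$.
Both $K_i\cap K_{i'}$ and $K_j\cap K_{j'}$ contain $u$ and $v$. All edges inside either set have depth at least $D$, so both are cliques of $U_t$.
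Their union has at least $|K_i\cup K_j|-2D\ge k+1$ vertices.
Hence $u$ and $v$ have at least $k-1$ common neighbors in $U_t[X]$, contrary to our assumption. This completes the induction.

Thus all depths are at most $w-2$.
But $\rho(0,i)=w-1$ for some $i$, and $K_0\cap K_i$ has $k-w+1\ge2$ vertices.
It therefore contains an edge of depth at least $w-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Let $W$ contain the ends of every heavy edge, together with their common neighbors in $U_t$, where $t$ is the label of the edge.
A heavy edge $f$ contributes $k+x(f)\le(k+1)x(f)$ vertices, so $|W|\le Rk^4y$ by Claim~\ref{clm:heavy}.
Mark the root and all bags introduced by vertices of $W$. Let $Z$ be the union of the marked bags, so that $|Z|\le k+Rk^5y$.

Take any bag $K$, and consider the path to $K$ from its nearest marked ancestor $K_0$, where possibly $K_0=K$.
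The union of this path meets $W$ only inside $K_0$, and hence in at most $k$ vertices.
An edge as in Claim~\ref{clm:path} would be heavy and would give $k+1$ vertices of $W$ in the union.
Therefore $|K\setminus Z|\le|K\setminus K_0|<w-1$.
Every clique of $U$ lies in a bag, so the chordal graph $U-Z$ is $w$-colorable.
\end{proof}

\subsubsection{The adversary}

As in the lower bound of \cite{BMS}, our adversary spends a fresh set of colors in each round.
Let $Q_t$ be the graph on $V$ of all pairs queried in rounds $1,\dots,t$.
After round $t$, the adversary has a set $C_t\subseteq V$ with a fixed coloring that uses at most $tw$ colors, such that:
\begin{enumerate}
\item[(i)] $Q_t-C_t$ is $w$-colorable;
\item[(ii)] extending the coloring of $C_t$ by any proper coloring of $Q_t-C_t$ in new colors agrees with all answers so far;
\item[(iii)] $|C_t|+1\le k^{7t}$.
\end{enumerate}
We start with $C_0=\emptyset$.
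Given the queries of round $t+1\le R$, let $Y\subseteq V\setminus C_t$ be a smallest set for which $Q_{t+1}-(C_t\cup Y)$ is $w$-colorable, and put $C_{t+1}=C_t\cup Y$.
Using (i), color $Y$ with $w$ new colors so that $Q_t[Y]$ is properly colored.
Answer the queries inside $C_{t+1}$ according to the colors, and all other queries ``no''.
This maintains (i) and (ii).

To prove (iii), consider a different run, in which the greedy adversary takes over after round $t$, starting from the current aggregated graph $J$.
This graph is $k$-colorable since $(t+1)w<k$, and it has $n-y_0$ vertices for some $y_0\le|C_t|$.
By Proposition~\ref{prop:greedy}, the whole run contains at least $T(n,k)-(k-1)y_0$ ``no'' answers.
So it contains at most $(k-1)y_0$ ``yes'' answers, and its final aggregated graph $U$ has $n-y$ vertices with $y\le k|C_t|$.

At most $2y$ vertices of $V$ are identified with another vertex in $U$.
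Delete these vertices, and those corresponding to the set $Z$ of Proposition~\ref{prop:structure}.
The two runs make the same queries in the first $t+1$ rounds, so what remains of $Q_{t+1}$ is a subgraph of $U-Z$ and is $w$-colorable.
Hence
\[
|Y|\le 2y+k+Rk^5y\le k+(2k+Rk^6)|C_t|.
\]
Since $R<k$, this gives $|C_{t+1}|+1\le k^7(|C_t|+1)$, and (iii) follows.

After round $R$, more than $k^{8R}-k^{7R}>w$ vertices lie outside $C_R$.
In a proper $w$-coloring of $Q_R-C_R$, two of them share a color. Moving one of the two to an unused color gives a different partition.
Both partitions have at most $(R+1)w+1\le k$ parts, and by (ii) both agree with all answers.
So $\mathcal A$ has not learned the components, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:unknown}}

Let $Q_t$ be the graph of pairs that $\mathcal A$ queries in its first $t$ rounds when the hidden graph has no edges. Let $j$ be the chromatic number of $Q_t$.

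Consider the run in which the greedy adversary with $j$ colors takes over after round $t$, starting from $Q_t$.
It ends with a partition $V_1,\dots,V_j$.
By Proposition~\ref{prop:greedy} and Theorem~\ref{thm:unique}, the queries between any two classes connect their union.
As in \cite{LM}, the queries inside each class connect that class, since otherwise $\mathcal A$ could not rule out a finer partition.
These edge-disjoint connected graphs have at least
\[
\sum_{a<b}(|V_a|+|V_b|-1)+\sum_a(|V_a|-1)=jn-\binom{j+1}2
\]
edges in total. This is the entire budget, so all of them are trees.

This run queries all of $Q_{t+1}$. Each $V_a$ induces a forest in $Q_{t+1}$, so $Q_{t+1}$ is $2j$-colorable.
Moreover, a clique of $Q_{t+1}$ cannot have three vertices in one class, or two vertices in each of two classes. So it has at most $j+1$ vertices.
If $\mathcal A$ is chordal, then $Q_{t+1}$ is chordal and hence $(j+1)$-colorable.

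By induction, $Q_t$ is $k$-colorable for $t=\lfloor\log k\rfloor$, and for $t=k-1$ in the chordal case.
Choose a partition of $V$ into exactly $k$ independent sets of $Q_t$.
For $t$ rounds, it produces the same answers as the graph with no edges.
As $k<n$, the two inputs have different components, so $\mathcal A$ needs another round. \hfill$\Box$

\section{Conclusion and future work}\label{sec:conclusion}

We showed that the exact query bound of Liu and Mukherjee can be met in $O(\sqrt{\log n})$ rounds when a bound $k$ on the number of components is given, and that chordal algorithms cannot do better for all $k$.

The main open problem is to remove chordality from Theorem~\ref{thm:chordal}.
Our proof uses it only to conclude that the final aggregated graph is a $(k-1)$-tree.
Uniquely colorable graphs with the fewest possible edges need not have this form \cite{AMS}, so a new idea seems necessary.
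It would also be interesting to find the exact order for $k>2^{\sqrt{\log n}}$, and to close the gap between $\log k$ and $k$ for general algorithms in Theorem~\ref{thm:unknown}.

\appendix
\section{Appendix: Algorithm~\ref{algo:main} is chordal}\label{app}

Algorithm~\ref{algo:main} may keep any representatives after a merge. We show that they can be chosen so that the algorithm is chordal.

\begin{prop}\label{prop:mergechordal}
Let $A$ and $B$ be disjoint cliques of the aggregated graph with no edges between them, and merge them as in Proposition~\ref{prop:potential}.
Then the aggregated graph on $A\cup B$ is chordal after every round.
At the end, $A$ extends to a clique that represents all components meeting $A\cup B$.
\end{prop}

\begin{proof}
In a call of Algorithm~\ref{algo:merge}, call a vertex \emph{plain} if it has received no ``yes'' in this call. Call a pair in $A\times B$ \emph{open} if it is unqueried and both its vertices are plain.
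We prove by induction on $r$ that:
\begin{enumerate}
\item[(a)] if $r=0$ or there are more than $r$ matches, then no pair is open at the end;
\item[(b)] after no round are there open pairs $xy$ and $x'y'$ such that $xy'$ and $x'y$ have both been queried.
\end{enumerate}
Both statements are clear in the two base cases. In the recursive case, consider the condition
\begin{equation}\label{eq:slack}
A_1'\times B_2\text{ has more than }q-j\text{ matches, and }A_2\times B_1'\text{ has more than }p-j.
\end{equation}
Under \eqref{eq:slack}, the recursive calls leave no open pair by (a), so they find each of their matches by a ``yes''.
Also $|B_2'|<j$, so Step 3 skips nothing. Thus no pair is open at the end.
Having more than $r$ matches implies \eqref{eq:slack}, which proves (a).

Suppose that (b) fails.
Neither open pair lies in $A_1\times B_1$. By induction, they do not both lie in $A_1\times B_2$, nor both in $A_2\times B_1$.
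So we may assume that $x'\in A_2$ and $y\in B_2$, and hence $x'y$ was queried in Step 3.
As $x'$ is plain and was queried against all of $B_2'$, it is in no match.
Therefore Step 3 skipped nothing, and $y$ is in no match either.
Now more than $q$ matches avoid $A_2$, and more than $p$ avoid $B_2$.
So \eqref{eq:slack} holds and no pair is open, a contradiction.

In the aggregated graph on $A\cup B$, a vertex that is not plain is adjacent to all others.
An induced cycle of length at least four therefore consists of two plain vertices from each clique, which (b) excludes.
At the end, every proper $\kappa$-coloring of this graph is a valid input with the same answers, so the graph is uniquely $\kappa$-colorable.
By Fact~\ref{fact:ktree}, it is complete or a $(\kappa-1)$-tree. In both cases $A$ extends to a clique meeting every color class.
\end{proof}

During Stage 1, the aggregated graph consists of the clique $A_1\cup\dots\cup A_i$ with further cliques glued to subsets of it, so it is chordal.
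In Stage 2, a block of phase $i$ is completely joined to $A_1\cup\dots\cup A_{i-1}$. By Proposition~\ref{prop:mergechordal}, it forms a chordal graph together with $A$, and these graphs are glued along $A$.
The same proposition shows that each $A\cup B'$ can be extended or exchanged, within the vertices of the merge, for a clique containing $A$ and representing the same components. Since each component missing $A$ has only one vertex in $B$, this clique is $A\cup B'$ itself.

In Stage 3, we always keep representatives that form a clique, as Proposition~\ref{prop:mergechordal} allows.
The sets being merged are completely joined to $A$, and $A$ separates them from one another.
Together with $A$ they span a chordal graph after each round, which is complete in the rounds of Proposition~\ref{prop:compound}.
The earlier parts of the aggregated graph are glued to this graph along cliques. Hence the aggregated graph remains chordal throughout.

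\end{document}
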